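\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}_{\alpha,\tau,\xi}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Dp}{D_{\textup{proj}}}
\newcommand{\NC}{\theta_{\textup{NC}}}

\title{\Large\textbf{A short proof of the learnability of smooth boundaries
via pairwise binary classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

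\begin{document}
\maketitle

\begin{abstract}
A partition with smooth boundaries can be studied through paired covariates whose binary label indicates, with noise, whether they lie in the same subset.
Waida and Kanamori proved a convergence rate in this setting for hinge loss minimization over a localized class of deep ReLU networks.
The central step of their proof, which passes from the pairwise risk to the $L^{2}$-risk, combines a dyadic decomposition with the geometry of certain polytopes in a regular simplex.
We replace this step by a one-line inequality for probability vectors.
One exponential moment bound and an explicit network then complete the proof, whose only imported theorem is the standard uniform approximation of H\"older functions by ReLU networks.
The theorem is recovered for all values of its parameters, with the $L^{1}$-risk in place of the $L^{2}$-risk and with a smaller logarithmic factor.
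\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\cX=[0,1]^{K}$ be divided into unknown subsets $\cK_{1},\dots,\cK_{d_{1}}$ by finitely many graphs of $\alpha$-H\"older functions.
Recovering such subsets from labeled points is a classical problem \citep{mammen1999,tsybakov2004}, and neural network estimators for it have been analyzed in both classification \citep{kim2021} and regression \citep{imaizumi2022}.
\citet{waida2025} consider instead a sample
\begin{align}
\label{eq:sample}
U_{1}=(X_{1},X_{1}',Y_{1}),\ \dots,\ U_{n}=(X_{n},X_{n}',Y_{n})\sim_{i.i.d.}P,
\end{align}
in which $Y=1$ is at least as likely as $Y=-1$ exactly when $X$ and $X'$ share a subset.
Their main result (Theorem~3.10 there) is a convergence rate for the indicator functions $\mathds{1}_{\cK_{i}}$.
Its proof, the only one we know of, contains a long geometric argument and draws on several theorems from approximation theory and empirical process theory.
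This leads to the following question.

\begin{question}
\label{q:main}
Can the pairwise loss be compared with the estimation error point by point, so that the rate follows from elementary arguments?
\end{question}

\paragraph{Problem setting.}
We keep the setting of \citet{waida2025}.
A model assigns a probability vector $g(x)\in[0,1]^{d_{1}}$ to each point, and the target is $g^{*}=(\mathds{1}_{\cK_{1}},\dots,\mathds{1}_{\cK_{d_{1}}})$.
The sample \eqref{eq:sample} says nothing about the order of the subsets.
For this reason, empirical risk minimization (ERM) is restricted to a \emph{localized} class, whose members stay within a fixed distance of the target outside a set of small probability.
The distribution $P$ ranges over a class $\cP$, where $\tau\geq1$ is a noise exponent and $\xi$ collects the other constants.

\paragraph{Outline of the main results.}
We answer Question~\ref{q:main} affirmatively and obtain the following statement.

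\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
For a suitable class of deep ReLU networks, the local ERM estimator satisfies, uniformly in $P\in\cP$,
\begin{align*}
\bE\int_{\cX}\|\widehat{g}_{n}-g^{*}\|_{1}\,dP_{X}
\leq Cn^{-\frac{\alpha}{(2\tau-1)\alpha+\tau(K-1)}}(\log n)^{\frac{3}{2\tau-1}}.
\end{align*}
\end{theorem}

The original theorem has the smaller integrand $\|\widehat{g}_{n}-g^{*}\|_{2}^{2}$ on the left and the larger factor $(\log n)^{3/\tau+1}$ on the right.

\paragraph{Proof method.}
Let $e_{i}$ be the $i$th coordinate vector.
Any two probability vectors $a,a'$ have $\langle a,a'\rangle\geq0$ and $\|a'\|_{2}\leq1$, and hence
\begin{align}
\label{eq:key}
\|a-a'\|_{2}^{2}\leq\|a\|_{2}^{2}+1\leq a_{i}^{2}+(1-a_{i})^{2}+1=2-a_{i}\|a-e_{i}\|_{1},
\end{align}
where we used $\|a-e_{i}\|_{1}=2(1-a_{i})$.
Take $a=g(x)$ and $a'=g(x')$ with $x\in\cK_{i}$ and $x'\notin\cK_{i}$.
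The absolute excess loss of this pair equals $2-\|a-a'\|_{2}^{2}$, and localization keeps $a_{i}$ away from zero.
So the loss of the pair controls the error at $x$, \emph{whatever the value of $g(x')$}.
A single integration turns this into a risk bound, and the rest of the proof uses standard tools in a direct form.

\paragraph{Organization of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:main} give the definitions and the theorem.
Section~\ref{sec:proof} proves it, using two lemmas on networks that are verified in Appendix~\ref{app:proofs}.
Section~\ref{sec:discussion} compares the two proofs and records a consequence for ERM without localization.
Section~\ref{sec:related} describes the origins of the tools, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

The model described in this section and the next is that of \citet{waida2025}.

\subsection{Notation}

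Fix $\alpha>0$, $\tau\geq1$, and $\xi=(R,K,d_{1},E,\NC,\theta_{1},\theta_{2},\theta_{3})$, where $K,d_{1},E\in\mathbb{N}$ and
\begin{align*}
R\geq1,\qquad 2\leq d_{1}\leq2^{E},\qquad 0<\NC\leq1,\qquad
0<\theta_{2}\leq\tfrac12\leq\theta_{3}<1\leq\theta_{1}.
\end{align*}
(For $d_{1}=1$, no distribution satisfies condition (A4) below.)
Put $d=d_{1}-1$ and $\zeta=(K-1)/\alpha$.
The symbol $\lesssim$ hides constants that depend only on $\alpha$, $\tau$, $\xi$, and the fixed numbers $c$ and $\beta$ introduced below.

For $(X,X',Y)\sim P$ on $\cX^{2}\times\{-1,1\}$, let $P_{X}$ and $P_{X,X'}$ be the laws of $X$ and $(X,X')$, and let $\eta(x,x')=P(Y=1\mid x,x')$.
For vector-valued $g$ on $\cX$, we write
\begin{align*}
\|g\|_{1,P}=\int_{\cX}\|g(x)\|_{1}\,P_{X}(dx),\qquad
\|g\|_{1,\infty}=\sup_{x\in\cX}\|g(x)\|_{1}.
\end{align*}

\subsection{Noise Condition and Smooth Boundaries}

\paragraph{Noise condition.}
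We say that $P$ satisfies $\tau$-(NC) if
\begin{align*}
\begin{cases}
P_{X,X'}(|2\eta-1|\leq s)\leq\NC^{-1}s^{1/(\tau-1)}\ \text{ for all }s\in(0,1],&\text{when }\tau>1,\\
P_{X,X'}(|2\eta-1|<\NC)=0,&\text{when }\tau=1.
\end{cases}
\end{align*}
Every distribution admitted by \citet[Definition~2.1]{waida2025} has this property.
In both cases, substitution gives
\begin{align}
\label{eq:noise}
P_{X,X'}(|2\eta-1|<t)\leq r\qquad\text{for }r\in(0,1]\text{ and }t=\NC^{\tau}r^{\tau-1}.
\end{align}

\paragraph{Smooth boundaries.}
Let $k_{0}=\lceil\alpha-1\rceil$.
The H\"older ball $\mathcal{C}_{R}^{\alpha,K-1}$ consists of the $k_{0}$-times differentiable functions $h$ on $[0,1]^{K-1}$ with
\begin{align*}
\sum_{|\nu|\leq k_{0}}\|\partial^{\nu}h\|_{\infty}
+\sum_{|\nu|=k_{0}}\sup_{x\neq x'}\frac{|\partial^{\nu}h(x)-\partial^{\nu}h(x')|}{\|x-x'\|_{\infty}^{\alpha-k_{0}}}\leq R.
\end{align*}
When $K=1$, these are the constants in $[-R,R]$.

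\begin{definition}[Smooth partitions, after \citealp{imaizumi2022}]
\label{def:partition}
A partition $\{\cK_{i}\}_{i=1}^{d_{1}}$ of $\cX$ is \emph{smooth} if there are $h_{1},\dots,h_{E}\in\mathcal{C}_{R}^{\alpha,K-1}$, indices $j_{1},\dots,j_{E}\in\{1,\dots,K\}$, and a partition $\{\mathcal{I}_{i}\}_{i=1}^{d_{1}}$ of $\{-1,1\}^{E}$ such that
\begin{align*}
\cK_{i}=\{x\mid(\operatorname{sign}\varphi_{k}(x))_{k=1}^{E}\in\mathcal{I}_{i}\},
\qquad\varphi_{k}(x)=x_{j_{k}}-h_{k}(x_{\setminus j_{k}}).
\end{align*}
Here $\operatorname{sign}0=1$, the vector $x_{\setminus j}$ is $x$ without its $j$th coordinate, and empty subsets are allowed.
\end{definition}

\subsection{Learning Models Using Deep ReLU Networks}

\paragraph{Simplex-valued functions.}
Let $v_{1},\dots,v_{d_{1}}\in\mathbb{R}^{d}$ be equidistant unit vectors with sum zero.
Their convex hull $\Delta^{d}$ is a regular simplex.
Let $D_{\Delta^{d}}$ be its diameter and $\Dp$ the distance from a vertex to the opposite face.
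Let $\cF_{0}$ be the set of measurable maps $f:\cX\to\Delta^{d}$, and $\cG_{0}$ the set of measurable maps $g$ from $\cX$ to the probability vectors in $\mathbb{R}^{d_{1}}$.
The formula $f=\sum_{i}g_{i}v_{i}$ is a bijection between these sets.
We use it to identify them, and letters $f$ and $g$ with the same decoration always correspond.

\paragraph{ReLU networks.}
Let $\sigma(s)=\max\{s,0\}$ act coordinatewise.
A network of depth $L$ is a map $z=A_{L}\circ\sigma\circ\dots\circ\sigma\circ A_{1}$ with affine maps $A_{l}$.
Its parameters are their weights and biases, and its width vector $\bm{d}\in\mathbb{N}^{L+1}$ lists the successive dimensions.
Let $H_{i}(z)=e^{z_{i}}/\sum_{j}e^{z_{j}}$ be the softmax function.
For $\bm{d}=(K,\dots,d_{1})$, the class $\cF_{L,J,S,M,\bm{d}}\subset\cF_{0}$ consists of the functions with $g=H\circ z$, where $z$ has depth $L$, widths $\bm{d}$, at most $S$ nonzero parameters, all parameters in $[-J,J]$, and $\sup_{x\in\cX}\|z(x)\|_{\infty}\leq M$.
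For an accuracy $\varepsilon\in(0,1/2)$ and a fixed $c>0$, the relevant sizes are
\begin{align}
\label{eq:size}
L\lesssim\log\varepsilon^{-1},\qquad 1\leq J\lesssim\varepsilon^{-c},\qquad
S\lesssim\varepsilon^{-\zeta}\log\varepsilon^{-1},\qquad M\lesssim\log\varepsilon^{-1}.
\end{align}

\section{Formalization and Main Results}
\label{sec:main}

\subsection{Problem Setting}

\begin{definition}[Class $\cP$]
A distribution $P$ belongs to $\cP$ if the following hold.
\begin{enumerate}
\item[(A1)] As in \citep{tsai2020}, $P$ has a density with $p(x,x',1)=p_{Y}(1)q(x,x')$ and $p(x,x',-1)=p_{Y}(-1)p_{X}(x)p_{X'}(x')$, where $q$ is a Lebesgue probability density with marginals $p_{X}$ and $p_{X'}$.
\item[(A2)] $P$ satisfies $\tau$-(NC).
\item[(A3)] The density $q$ is symmetric with $\|q\|_{L^{\infty}}\leq\theta_{1}^{2}$. The marginal $p_{X}=p_{X'}$ is positive, continuous, and at most $\theta_{1}$. Also, $\theta_{2}\leq p_{Y}(-1)<1$.
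\item[(A4)] For some smooth partition with $\max_{i}P_{X}(\cK_{i})\leq\theta_{3}$, we have $\{\eta\geq1/2\}=\bigcup_{i}\cK_{i}\times\cK_{i}$.
\end{enumerate}
\end{definition}

By (A1) and (A3), both $X$ and $X'$ have law $P_{X}$, and
\begin{align}
\label{eq:product}
P_{X,X'}\geq\theta_{2}\,P_{X}\otimes P_{X}.
\end{align}
For each $P$, fix one ordered partition as in (A4), and let $g^{*}=(\mathds{1}_{\cK_{i}})_{i=1}^{d_{1}}$, so that $f^{*}=v_{i}$ on $\cK_{i}$.
The $L^{2}$-risk of a $\cG_{0}$-valued estimator based on \eqref{eq:sample} is
\begin{align*}
\mathcal{R}(\widehat{g}_{n};P)=\bE\sum_{i=1}^{d_{1}}\|\widehat{g}_{n,i}-\mathds{1}_{\cK_{i}}\|_{L^{2}(P_{X})}^{2}.
\end{align*}

\subsection{Key Notions}

\begin{definition}[Localized subclass]
For $\cF\subset\cF_{0}$, $\beta\in(0,\Dp)$, and $\beta_{0}\geq0$, let
\begin{align*}
\cF(\beta,\beta_{0},P)=\{f\in\cF\mid P_{X}(\|f-f^{*}\|_{2}\geq\beta)\leq\beta_{0}\}.
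\end{align*}
\end{definition}

\begin{definition}[Hinge loss and ERM]
The loss of $f\in\cF_{0}$ is
\begin{align*}
\ell_{f}(x,x',y)=\max\bigl\{0,\,1-y\bigl(1-2D_{\Delta^{d}}^{-2}\|f(x)-f(x')\|_{2}^{2}\bigr)\bigr\}.
\end{align*}
An \emph{$\varepsilon$-ERM estimator} over $\cF$ is an $\cF$-valued function of the sample, Borel measurable for the uniform norm, whose empirical loss $n^{-1}\sum_{k=1}^{n}\ell_{f}(U_{k})$ is within $\varepsilon$ of the infimum over $\cF$.
\end{definition}

Exact minimizers are included.
The tolerance only serves to guarantee existence: a nonempty class of continuous functions on $\cX$ contains a uniformly dense sequence, and one may select its first member that meets the tolerance $\varepsilon>0$.

\subsection{Main Theorem}

\begin{theorem}
\label{thm:main}
Let $\beta\in(0,\Dp)$.
There is a constant $C^{*}=C^{*}(\alpha,\tau,\xi,\beta)$ with the following property.
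Let $n\geq3$ satisfy
\begin{align*}
\varepsilon_{n}:=n^{-\frac{\tau\alpha}{(2\tau-1)\alpha+\tau(K-1)}}<\tfrac12.
\end{align*}
Then there is a class $\cF^{*}=\cF_{L,J,S,M,\bm{d}}$ obeying \eqref{eq:size} with $\varepsilon=\varepsilon_{n}$ and $c=1$ such that, for every $P\in\cP$,
\begin{enumerate}
\item[(i)] the localized class $\cF^{*}(\beta,\beta^{-1}\varepsilon_{n},P)$ is nonempty, and
\item[(ii)] every $\varepsilon_{n}$-ERM estimator $\widehat{f}_{n,P}=\sum_{i}\widehat{g}_{n,P,i}v_{i}$ over it satisfies
\begin{align*}
\mathcal{R}(\widehat{g}_{n,P};P)\leq\bE\|\widehat{g}_{n,P}-g^{*}\|_{1,P}
\leq C^{*}n^{-\frac{\alpha}{(2\tau-1)\alpha+\tau(K-1)}}(\log n)^{\frac{3}{2\tau-1}}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
We relate this statement to Theorem~3.10 of \citet{waida2025}.
\begin{enumerate}
\item[(i)] That theorem asserts that some family $P\mapsto\widehat{f}_{n,P}$ with values in these localized classes, called a \emph{local estimator}, attains the above bound on $\sup_{P}\mathcal{R}$ for large $n$, with logarithmic exponent $3/\tau+1$.
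It follows from Theorem~\ref{thm:main} because $3/(2\tau-1)<3/\tau+1$.
Its size conditions are \eqref{eq:size}, with the last one written as $M\lesssim\max\{|\log(4d_{1}^{-2}\theta_{1}^{-1}\varepsilon_{n})|,1\}$.
This holds too, since $4d_{1}^{-2}\theta_{1}^{-1}\leq1$.
\item[(ii)] A local estimator may depend on $P$, so the bare existence claim is already met by ignoring the data and returning the network of Lemma~\ref{lem:approx}.
The substance of the original proof is that the \emph{local ERM estimator} attains the rate, and this is what we prove.
\item[(iii)] Our argument applies to any network class that obeys \eqref{eq:size} and contains a function within $\varepsilon_{n}$ of $g^{*}$ in $\|\cdot\|_{1,P}$.
In particular, it also covers the architecture chosen in the original proof.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix $P\in\cP$.
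The proof passes through one quantity, the mean absolute excess loss
\begin{align*}
\Lambda(g)=\bE_{P}|V_{g}|,\qquad V_{g}=\ell_{f}-\ell_{f^{*}}.
\end{align*}
Section~\ref{sec:loss} computes $V_{g}$.
Section~\ref{sec:bounds} shows that $\Lambda$ controls the estimation error and that ERM makes $\Lambda$ small.
Section~\ref{sec:networks} specializes to networks.

\subsection{The Loss Function}
\label{sec:loss}

\begin{lemma}
\label{lem:loss}
Let $D_{g}(x,x')=\|g(x)-g(x')\|_{2}^{2}$.
For $g,\widetilde{g}\in\cG_{0}$, we have $V_{g}=y(D_{g}-D_{g^{*}})\in[-2,2]$, and
\begin{align}
\label{eq:mean}
\bE_{P}V_{g}&=\bE_{P}\bigl[|2\eta-1|\,|V_{g}|\bigr],\\
\label{eq:lip}
|V_{g}-V_{\widetilde{g}}|(x,x',y)&\leq2\|g(x)-\widetilde{g}(x)\|_{1}+2\|g(x')-\widetilde{g}(x')\|_{1}.
\end{align}
\end{lemma}

\begin{proof}
The inner products $\langle v_{i},v_{j}\rangle$, $i\neq j$, are all equal, and $\sum_{i}v_{i}=0$ forces the value $-1/d$.
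Thus $\|\sum_{i}u_{i}v_{i}\|_{2}^{2}=(1+1/d)\|u\|_{2}^{2}$ whenever $\sum_{i}u_{i}=0$.
The largest squared distance between probability vectors is $2$, so $D_{\Delta^{d}}^{2}=2(1+1/d)$ and $D_{g}\in[0,2]$.
Therefore $\ell_{f}=1-y(1-D_{g})$, which gives the formula for $V_{g}$.
By (A4), $D_{g^{*}}=0$ where $\eta\geq1/2$ and $D_{g^{*}}=2$ elsewhere.
The conditional mean $(2\eta-1)(D_{g}-D_{g^{*}})$ of $V_{g}$ is therefore nonnegative, which is \eqref{eq:mean}.
For \eqref{eq:lip}, use in each coordinate that $s\mapsto s^{2}$ is $2$-Lipschitz on $[-1,1]$.
\end{proof}

\subsection{General Estimation Bounds}
\label{sec:bounds}

\begin{proposition}[From pairs to points]
\label{prop:key}
Let $b=1-\beta/\Dp>0$.
Every $f\in\cF_{0}(\beta,\beta_{0},P)$ satisfies
\begin{align*}
\|g-g^{*}\|_{1,P}\leq\frac{\Lambda(g)}{b\,\theta_{2}(1-\theta_{3})}+2\beta_{0}.
\end{align*}
\end{proposition}

\begin{proof}
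Let $\mathcal{A}=\{\|f-f^{*}\|_{2}<\beta\}$ and $x\in\mathcal{A}\cap\cK_{i}$.
Write $f(x)=g_{i}(x)v_{i}+(1-g_{i}(x))u$ with $u$ in the face opposite to $v_{i}$.
Then $\beta>\|f(x)-v_{i}\|_{2}\geq(1-g_{i}(x))\Dp$, so $g_{i}(x)\geq b$.
For every $x'\notin\cK_{i}$, inequality \eqref{eq:key} now gives
\begin{align*}
|V_{g}(x,x',y)|=2-D_{g}(x,x')\geq b\,\|g(x)-g^{*}(x)\|_{1}.
\end{align*}
These points $x'$ have $P_{X}$-measure at least $1-\theta_{3}$.
Integrating with the help of \eqref{eq:product},
\begin{align*}
\Lambda(g)\geq b\,\theta_{2}(1-\theta_{3})\int_{\mathcal{A}}\|g-g^{*}\|_{1}\,dP_{X}.
\end{align*}
The complement of $\mathcal{A}$ contributes at most $2\beta_{0}$ to $\|g-g^{*}\|_{1,P}$.
\end{proof}

Call a finite set $\cN\subset\cG_{0}$ an \emph{$\varepsilon$-net} of $\cF$ if for each $f\in\cF$ some $\widetilde{g}\in\cN$ has $\|g-\widetilde{g}\|_{1,\infty}\leq\varepsilon$.
The net need not lie in $\cF$.

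\begin{proposition}[ERM]
\label{prop:erm}
Suppose that $\cF\subset\cF_{0}$ has an $\varepsilon$-net $\cN$ and contains $f^{\circ}$ with $\|g^{\circ}-g^{*}\|_{1,P}\leq\varepsilon$.
Let $r\in(0,1]$ and $t=\NC^{\tau}r^{\tau-1}$.
Every $\varepsilon$-ERM estimator over $\cF$ satisfies
\begin{align*}
\bE\Lambda(\widehat{g})\leq4r+\frac{22\varepsilon}{t}+\frac{8\log|\cN|}{nt^{2}}.
\end{align*}
\end{proposition}

\begin{proof}
Fix $g\in\cG_{0}$.
From \eqref{eq:noise}, \eqref{eq:mean}, and $|V_{g}|\leq2$, we get $\bE_{P}V_{g}\geq t(\Lambda(g)-2r)$ and $\bE_{P}V_{g}^{2}\leq2\Lambda(g)$.
Since $t\leq1$ and $e^{-s}\leq1-s+s^{2}$ for $|s|\leq1$,
\begin{align*}
\bE_{P}e^{-tV_{g}/4}\leq1-\frac{t^{2}}{4}(\Lambda(g)-2r)+\frac{t^{2}}{8}\Lambda(g)
\leq\exp\Bigl(-\frac{t^{2}}{8}(\Lambda(g)-4r)\Bigr).
\end{align*}
Put $\overline{V}_{g}=n^{-1}\sum_{k}V_{g}(U_{k})$ and $Z_{g}=\Lambda(g)-4r-2\overline{V}_{g}/t$.
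By independence, $\bE\exp(nt^{2}Z_{g}/8)\leq1$.
Jensen's inequality then yields
\begin{align*}
\bE\max_{g\in\cN}Z_{g}\leq\frac{8}{nt^{2}}\log\sum_{g\in\cN}\bE e^{nt^{2}Z_{g}/8}\leq\frac{8\log|\cN|}{nt^{2}}.
\end{align*}
By \eqref{eq:lip}, moving from $\widehat{g}$ to a nearest point of $\cN$ changes both $\Lambda$ and $\overline{V}$ by at most $4\varepsilon$.
Hence $Z_{\widehat{g}}\leq\max_{g\in\cN}Z_{g}+12\varepsilon/t$.
The ERM property and \eqref{eq:lip} also give $\bE\overline{V}_{\widehat{g}}\leq\bE_{P}V_{g^{\circ}}+\varepsilon\leq5\varepsilon$.
Now take expectations in $\Lambda(\widehat{g})=4r+2\overline{V}_{\widehat{g}}/t+Z_{\widehat{g}}$.
\end{proof}

\subsection{Application to Deep ReLU Networks}
\label{sec:networks}

The next two lemmas supply the hypotheses of Proposition~\ref{prop:erm}.
They are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Approximation]
\label{lem:approx}
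For each $\varepsilon\in(0,1/2)$, there is a class $\cF_{L,J,S,M,\bm{d}}$ obeying \eqref{eq:size} with $c=1$ that contains, for every $P\in\cP$, a function $f^{\circ}$ with $\|g^{\circ}-g^{*}\|_{1,P}\leq\varepsilon$.
\end{lemma}

\begin{lemma}[Counting]
\label{lem:net}
A class $\cF_{L,J,S,M,\bm{d}}$ obeying \eqref{eq:size} has an $\varepsilon$-net with $\log|\cN|\lesssim\varepsilon^{-\zeta}\log^{3}\varepsilon^{-1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\cF^{*}$, $f^{\circ}$, and $\cN$ from these lemmas with $\varepsilon=\varepsilon_{n}$.
The $v_{i}$ are unit vectors, so $\|f^{\circ}-f^{*}\|_{2}\leq\|g^{\circ}-g^{*}\|_{1}$ pointwise.
Markov's inequality gives $f^{\circ}\in\cF^{*}(\beta,\beta^{-1}\varepsilon_{n},P)$, which proves (i).

The rate claimed in (ii) is $r_{n}=\varepsilon_{n}^{1/\tau}(\log n)^{3/(2\tau-1)}$.
We have $n^{-1}=\varepsilon_{n}^{2-1/\tau+\zeta}\leq\varepsilon_{n}$ and $\log n\geq1$, and therefore
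\begin{align*}
\varepsilon_{n}\leq r_{n}^{\tau},\qquad
\frac{\log|\cN|}{n}\lesssim\varepsilon_{n}^{2-1/\tau}\log^{3}n=r_{n}^{2\tau-1}.
\end{align*}
Consequently, an $\varepsilon_{n}$-ERM estimator over any subclass of $\cF^{*}$ containing $f^{\circ}$ satisfies
\begin{align}
\label{eq:rate}
\bE\Lambda(\widehat{g})\lesssim r_{n}.
\end{align}
Indeed, for $r_{n}\leq1$ each term in Proposition~\ref{prop:erm} with $r=r_{n}$ is $\lesssim r_{n}$, and for $r_{n}>1$ we use $\Lambda\leq2$.
For the localized subclass, Proposition~\ref{prop:key} now gives
\begin{align*}
\bE\|\widehat{g}_{n,P}-g^{*}\|_{1,P}\lesssim r_{n}+\varepsilon_{n}\leq2r_{n}.
\end{align*}
The first inequality in (ii) holds because $|\widehat{g}_{n,P,i}-g_{i}^{*}|\leq1$.
None of the constants depends on $n$ or $P$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

Table~\ref{tab:comparison} lists what each step replaces.
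The main saving is in the first row.
The original proof confines both $f(x)$ and $f(x')$ to regions of the simplex, bounds the diameter of their union, and sums over dyadic values of $\|f(x)-f^{*}(x)\|_{2}$.
Inequality \eqref{eq:key} needs no information on $f(x')$ and holds at all scales at once.
This also removes the factor $\log n$ produced by the summation.

\begin{table}[ht]
\centering
\small
\caption{The two proofs. Numbers in the middle column refer to \citep{waida2025}.}
\label{tab:comparison}
\begin{tabular}{p{0.16\textwidth}p{0.48\textwidth}p{0.26\textwidth}}
\hline
Step & Original proof & Present proof\\
\hline
Pairs to points
& Dyadic decomposition, six inclusions between subsets of the simplex, and sixteen types of vertex distances (Lemmas~4.10, 4.11, B.5; Theorem~4.12)
& Inequality \eqref{eq:key}, integrated once\\
\hline
Analysis of ERM
& Weak representability, the inequality of \citet{lecue2007}, and the bracketing entropy theorem of \citet{kim2021} (Appendices~B.6.1, B.6.4)
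& One exponential moment and Jensen's inequality\\
\hline
Approximation
& Imported networks for boundary fragments, for products, and for the logarithm (Appendix~B.6.2)
& Imported networks for the $h_{k}$, followed by formula \eqref{eq:network}\\
\hline
\end{tabular}
\end{table}

\subsection{Permutation-Invariant Risks}

The localized class depends on the unknown $P$.
If no subset is small and the order is disregarded, then \eqref{eq:rate} also gives the rate for an estimator that uses the data alone.
This observation plays no part in the proof of Theorem~\ref{thm:main}.
For a permutation $\pi$ of $\{1,\dots,d_{1}\}$, let $g^{\pi}=e_{\pi(i)}$ on $\cK_{i}$.

\begin{proposition}
\label{prop:global}
In the setting of Theorem~\ref{thm:main}, suppose also that $\min_{i}P_{X}(\cK_{i})\geq\kappa>0$.
Every $\varepsilon_{n}$-ERM estimator over the whole class $\cF^{*}$ satisfies $\bE\min_{\pi}\|\widehat{g}-g^{\pi}\|_{1,P}\lesssim\kappa^{-2}r_{n}$.
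\end{proposition}

\begin{proof}
Fix $g\in\cG_{0}$ and put $\lambda=\Lambda(g)/(\theta_{2}\kappa^{2})$.
By \eqref{eq:rate}, it suffices to show $\min_{\pi}\|g-g^{\pi}\|_{1,P}\leq6\lambda$, and we may assume $\lambda\leq1/3$.
Let $m_{i}$ and $w_{i}$ be the $P_{X}$-averages of $g$ and $\|g\|_{2}^{2}$ over $\cK_{i}$.
Averaging $|V_{g}|$ over $\cK_{i}\times\cK_{i}$ and over $\cK_{i}\times\cK_{j}$, $j\neq i$, we obtain from \eqref{eq:product} that
\begin{align*}
2(w_{i}-\|m_{i}\|_{2}^{2})\leq\lambda,\qquad(1-w_{i})+(1-w_{j})+2\langle m_{i},m_{j}\rangle\leq\lambda.
\end{align*}
Let $\pi(i)$ index a largest coordinate of $m_{i}$.
Then $m_{i,\pi(i)}\geq\|m_{i}\|_{2}^{2}\geq1-3\lambda/2\geq1/2$.
As $\langle m_{i},m_{j}\rangle\leq\lambda/2<1/4$ for $i\neq j$, the map $\pi$ is injective.
Finally, $\|g-g^{\pi}\|_{1,P}=2\sum_{i}P_{X}(\cK_{i})(1-m_{i,\pi(i)})\leq3\lambda$.
\end{proof}

\section{Related Literature}
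\label{sec:related}

\paragraph{Pairwise binary classification.}
The model, the loss, the localization, and the polynomial rate are due to \citet{waida2025}.
We also retain three ideas from their proof: passing to barycentric coordinates (their Proposition~4.1), extracting the pointwise error from independent pairs in different subsets (their Lemmas~4.10 and~4.11), and placing the approximant in the localized class by Markov's inequality (their Proposition~B.24).
Proposition~\ref{prop:global} is an analogue, for soft assignments, of known comparisons between pair-counting and misclassification distances of clusterings; see \citet{meila2012}.

\paragraph{Fast rates.}
Identity \eqref{eq:mean} and its truncation at a level of $|2\eta-1|$ are standard for the hinge loss \citep{lecue2007,steinwart2007}, and \citet{zhou2024} use them in similarity learning.
The exponential moment bound in Proposition~\ref{prop:erm} adapts the passage from the Bernstein condition to the central condition in \citet{vanerven2015}.
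We arrange it to bound $\Lambda$ directly, so that the noise condition is invoked only once.

\paragraph{Smooth boundaries and networks.}
Approximating a boundary uniformly and then applying a steep ramp is the method of \citet{petersen2018}; see also \citet{kim2021} and \citet{imaizumi2022}.
The original proof handles the softmax layer through the logarithm network of \citet{bos2022}.
Since the target takes only the values $0$ and $1$, rescaling the last layer is enough.
Lemma~\ref{lem:net} is the usual parameter rounding argument, as in \citet{schmidt2020}.

\section{Conclusion}
\label{sec:conclusion}

On a localized class, the excess loss of a dissimilar pair dominates a constant multiple of the error at a single point.
Once this is observed, the theorem of \citet{waida2025} reduces to a finite-class argument and the approximation of the boundary functions.
We have not tried to optimize the logarithmic factor, and we make no claim about the optimality of the rate.

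\appendix

\section{Proofs of the Lemmas on Networks}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:approx}}

We use the following result, with its explicit constants absorbed into $C_{0}$.

\begin{lemma}[Theorem~5 in \citealp{schmidt2020}]
\label{lem:sh}
Let $K\geq2$.
There is $C_{0}=C_{0}(\alpha,R,K)\geq1$ such that, for all integers $m\geq1$ and $N\geq C_{0}$ and all $h\in\mathcal{C}_{R}^{\alpha,K-1}$, some ReLU network $\widetilde{h}$ satisfies
\begin{align*}
\sup_{[0,1]^{K-1}}|\widetilde{h}-h|\leq C_{0}\bigl(N2^{-m}+N^{-\alpha/(K-1)}\bigr).
\end{align*}
It has depth at most $C_{0}m$ and at most $C_{0}Nm$ nonzero parameters, all in $[-1,1]$.
Its depth and widths do not depend on $h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $\delta=\varepsilon/(2d+8E\theta_{1})$, and describe the partition as in Definition~\ref{def:partition}.
Apply Lemma~\ref{lem:sh} with $N=\lceil C_{0}+(2C_{0}/\delta)^{\zeta}\rceil$ and $m=\lceil\log_{2}(2C_{0}N/\delta)\rceil$.
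This gives networks $\widetilde{h}_{k}$ with $|\widetilde{h}_{k}-h_{k}|\leq\delta$, a common architecture of depth $L_{0}\lesssim\log\varepsilon^{-1}$, and at most $S_{0}\lesssim\varepsilon^{-\zeta}\log\varepsilon^{-1}$ nonzero parameters.
For $K=1$, represent the constant $h_{k}$ exactly by an output bias.
With $\widetilde{\varphi}_{k}(x)=x_{j_{k}}-\widetilde{h}_{k}(x_{\setminus j_{k}})$, define for $s\in\{-1,1\}^{E}$
\begin{align}
\label{eq:network}
u_{s}=\sigma\Bigl(1-\frac{1}{\delta}\sum_{k=1}^{E}\sigma(-s_{k}\widetilde{\varphi}_{k})\Bigr),\qquad
z_{i}=\log(1/\delta)\sum_{s\in\mathcal{I}_{i}}u_{s},\qquad g^{\circ}=H\circ z.
\end{align}

\emph{Error.}
Let $\mathcal{T}=\bigcup_{k}\{|\varphi_{k}|\leq2\delta\}$.
By Fubini's theorem and (A3), $P_{X}(\mathcal{T})\leq4E\theta_{1}\delta$.
Outside $\mathcal{T}$, each $\widetilde{\varphi}_{k}$ has the sign of $\varphi_{k}$ and modulus greater than $\delta$.
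There, $u_{s}=1$ if $s$ is the sign pattern of $(\varphi_{k})_{k}$, and $u_{s}=0$ otherwise.
For $x\in\cK_{i}\setminus\mathcal{T}$ we thus have $z(x)=\log(1/\delta)e_{i}$, and
\begin{align*}
\|g^{\circ}(x)-e_{i}\|_{1}=\frac{2d}{\delta^{-1}+d}\leq2d\delta.
\end{align*}
Hence $\|g^{\circ}-g^{*}\|_{1,P}\leq2d\delta+8E\theta_{1}\delta=\varepsilon$.

\emph{Size.}
Run the $E$ networks in parallel, and carry $x=\sigma(x)$ along in $K$ extra units per hidden layer.
Replace their output layers by the $2E$ units $\sigma(\pm\widetilde{\varphi}_{k})$, followed by the $2^{E}$ units $u_{s}$ and the linear output $z$.
The resulting network has depth $L_{0}+2$ and widths that do not depend on $P$.
It has $\lesssim S_{0}+L_{0}$ nonzero parameters, each of modulus at most $\max\{R,\delta^{-1}\}$.
Since $0\leq u_{s}\leq1$, its outputs lie in $[0,2^{E}\log(1/\delta)]$.
This is \eqref{eq:size} with $c=1$.
\end{proof}

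\subsection{Proof of Lemma~\ref{lem:net}}

\begin{proof}
Put $w=\max\{\lceil S\rceil,K,d_{1}\}$, $B=J(w+1)$, and $\gamma=\varepsilon/(2LB^{L})$.
A hidden unit whose incoming weights and bias vanish outputs zero, and a layer has at most $S$ other units.
After deleting or inserting such idle units, we may assume that all hidden layers have width $w$.
There are then at most $T=Lw(w+1)$ parameter positions.

Round each parameter toward zero to a multiple of $\gamma$.
A rounded network is specified by at most $S$ pairs, each consisting of a position and a nonzero value.
Thus the set $\cN$ of softmax outputs of rounded networks satisfies
\begin{align*}
\log|\cN|\leq S\log(1+2JT/\gamma)\leq S\log(1+4L^{2}B^{L+2}/\varepsilon)
\lesssim\varepsilon^{-\zeta}\log^{3}\varepsilon^{-1},
\end{align*}
because both $L$ and $\log B$ are $\lesssim\log\varepsilon^{-1}$.

By induction, the outputs of layer $l$ in either network are bounded by $B^{l}$ on $\cX$.
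Their largest difference $\omega_{l}$ therefore obeys $\omega_{0}=0$ and $\omega_{l}\leq B\omega_{l-1}+\gamma B^{l}$, so $\omega_{L}\leq L\gamma B^{L}=\varepsilon/2$.
Finally, $\sum_{i,j}|\partial_{j}H_{i}|=2\sum_{i}H_{i}(1-H_{i})\leq2$, which implies $\|H(z)-H(z')\|_{1}\leq2\|z-z'\|_{\infty}$.
Hence $\cN$ is an $\varepsilon$-net.
\end{proof}

\end{document}
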